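\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand \be{\mathbf{e}}
\newcommand \br{\mathbf{r}}
\newcommand \bx{\mathbf{x}}
\newcommand \bA{\mathbf{A}}
\newcommand \bI{\mathbf{I}}
\newcommand \bR{\mathbf{R}}
\newcommand \bW{\mathbf{W}}
\newcommand \bOne{\mathbf{1}}
\newcommand \bZero{\mathbf{0}}
\newcommand \bDelta{\boldsymbol{\Delta}}
\newcommand \bTheta{\mathbf{\Theta}}
\newcommand \tbV{\tilde{\mathbf{V}}}
\newcommand \mcC{\mathcal{C}}
\newcommand \mcD{\mathcal{D}}
\newcommand \mcF{\mathcal{F}}
\newcommand \mcG{\mathcal{G}}
\newcommand \mcK{\mathcal{K}}
\newcommand \mcM{\mathcal{M}}
\newcommand \mcN{\mathcal{N}}
\newcommand \mcQ{\mathcal{Q}}
\newcommand \mcS{\mathcal{S}}
\newcommand \mcT{\mathcal{T}}

\DeclareMathOperator{\diag}{dg}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
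\newtheorem{example}{Example}

\begin{document}
\title{A Counting Proof of Topology Identifiability\\
for Power Distribution Network Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator can learn a distribution network by changing the power injected at some buses and recording how voltages respond. Cavraro and Kekatos have shown that, under a linearized model, probing the leaves of a radial grid and metering all buses determines its connectivity and its line resistances. The existing proofs sort buses into level sets, locate the nodes of the tree depth by depth, and then compute resistances. This work gives a proof that needs none of these steps. The inverse reduced Laplacian of a tree with $N$ lines is a sum of $N$ rank-one terms, one per line. Probing a bus reveals the terms of the lines feeding it, so probing the leaves reveals all of them. Any tree fitting the data must contain these $N$ terms and has no room for others. The proof is self-contained and covers the theorem at full strength. It also shows that every leaf has to be probed, and describes exactly which grids fit the data otherwise.
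\end{abstract}

\section{Introduction}\label{sec:intro}
Monitoring and optimizing a distribution feeder call for a model of its lines, yet utility records are often incomplete or outdated. \emph{Topology identification} is the task of inferring from measurements which buses are connected, and through what impedances. One line of work relies on passively collected data. Reference~\cite{BoSch13} uses voltage correlations across all buses, whereas \cite{Deka16} and \cite{Park18} meter only terminal buses and restrict the degrees of the non-metered ones; see \cite{Tutorial} for a survey.

Data can also be collected actively, by having inverters perturb their injections. The main identifiability result for such \emph{probing} is due to Cavraro and Kekatos~\cite[Th.~1]{CK19}: noiseless voltage responses at all buses determine a radial grid, including its resistances, whenever all leaves are probed. Their proof partitions the buses into level sets indexed by depth, characterizes ancestors as intersections of level sets, and derives a contradiction from two different trees having the same leaves and level sets. Resistances are treated afterwards. The same authors give a constructive argument in~\cite{CK18}, where a recursion alternates between intersecting level sets and partitioning the probing buses. These are the two proofs of which we are aware. Reference~\cite{Taheri} quotes the theorem, and shows that the least-squares resistances of each fixed candidate tree are unique. The theorem is also quoted in~\cite[Sec.~IV-B]{Tutorial}.

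The contribution of this work is a simpler proof of \cite[Th.~1]{CK19}. A line is described by its resistance and the set of buses it feeds, rather than by its endpoints. This description can be read from a single voltage response, and it is all that is needed to write down the contribution of the line to the inverse Laplacian. The tree therefore never has to be reconstructed, and uniqueness follows by counting lines.

The ingredients are known. That one response exposes the level sets of a bus and the resistances along its path was observed in~\cite[Lemma~2 and Prop.~1]{CK19}, and the sets used here are unions of those level sets. Encoding a tree by the splits its edges induce goes back to Buneman~\cite{Buneman}. Lemma~\ref{le:chain} below is the chain decomposition behind the Lov\'asz extension~\cite{Lovasz}. Lemma~\ref{le:inverse} is a standard formula~\cite[Sec.~II-B]{Tutorial}, and similar expansions are used for ultrametric matrices~\cite{NabbenVarga}. What is added here is the observation that these two lemmas and a count replace the graph-theoretic analysis of \cite{CK19} and \cite{CK18}. Each lemma is proved in a few lines, so no external result is invoked.

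Section~\ref{sec:model} sets up the model and states the two lemmas. Section~\ref{sec:identification} proves the theorem, compares the proof with the earlier ones, and considers arbitrary probing buses. Section~\ref{sec:conclusions} concludes.

As for \emph{notation}, vectors and matrices are set in boldface, and sets in calligraphic type. For $\mcS\subseteq\{1,\ldots,N\}$, the vector $\bOne_{\mcS}\in\mathbb{R}^N$ has ones on $\mcS$ and zeros elsewhere, and $\be_m:=\bOne_{\{m\}}$. We write $\diag(\bx)$ for the diagonal matrix built from $\bx$, and $\|\cdot\|_F$ for the Frobenius norm.

\section{Modeling Preliminaries}\label{sec:model}
This section collects one fact on nested sets and one on tree Laplacians. Both are proved in the appendix.

\subsection{Trees and nested sets}\label{subsec:graph}
Consider a tree on $\mcN:=\{0,\ldots,N\}$ with root $0$ and $N\geq 1$, and put $\mcN_+:=\mcN\setminus\{0\}$. The \emph{parent} $\pi_n$ of $n\in\mcN_+$ is the next node on the path from $n$ to the root. The \emph{descendant set} $\mcD_n\subseteq\mcN_+$ consists of the nodes whose path to the root visits $n$, including $n$ itself. Node $n$ is a \emph{leaf} if $\mcD_n=\{n\}$. The sets $\mcD_1,\ldots,\mcD_N$ have three immediate properties:
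\begin{itemize}
\item[\emph{p1)}] They are distinct, since $n$ is the unique node of $\mcD_n$ closest to the root.
\item[\emph{p2)}] Each contains a leaf, namely any of its nodes farthest from the root.
\item[\emph{p3)}] Those containing a given node $m$ are nested, since they belong to successive nodes on the path from $m$ to the root.
\end{itemize}
Nested sets can be recovered from any positive combination of their indicator vectors.

\begin{lemma}\label{le:chain}
Let $\mcN_+\supseteq\mcS_1\supsetneq\cdots\supsetneq\mcS_K\neq\emptyset$ and $c_1,\ldots,c_K>0$. The vector $\bx=\sum_{k=1}^K c_k\bOne_{\mcS_k}$ determines $K$ and all pairs $(\mcS_k,c_k)$.
\end{lemma}

\subsection{Grid model}\label{subsec:grid}
A \emph{radial grid} $\mcG$ is a tree on $\mcN$, rooted at the substation, in which the line $(\pi_n,n)$ has a resistance $r_n>0$. Let $\br$ collect these resistances. Let $\bA$ be the $N\times N$ reduced incidence matrix, whose $n$-th row is $(\be_n-\be_{\pi_n})^\top$ with $\be_0:=\bZero$. The reduced Laplacian of $\mcG$ is
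\begin{equation}\label{eq:laplacian}
\bTheta:=\bA^\top\diag^{-1}(\br)\bA.
\end{equation}
Knowing $\bTheta$ is the same as knowing $\mcG$: its off-diagonal entries give the lines within $\mcN_+$ and their resistances, and its row sums do so for the lines at the substation. In the linearized power flow model of~\cite{CK19}, the matrix $\bR:=\bTheta^{-1}$ maps changes in active injections to changes in voltage magnitudes.

Opening the line $(\pi_n,n)$ cuts off exactly the buses in $\mcD_n$. We thus call the pair $(\mcD_n,r_n)$ a \emph{cut} of $\mcG$, and define
\begin{equation*}
\mcK(\mcG):=\left\{(\mcD_n,r_n):~n\in\mcN_+\right\}.
\end{equation*}
Matrix $\bR$ depends on the grid only through this set.

\begin{lemma}\label{le:inverse}
For every radial grid $\mcG$, matrix $\bTheta$ is invertible and
\begin{equation}\label{eq:expansion}
\bR=\sum_{(\mcD,r)\in\mcK(\mcG)} r\,\bOne_{\mcD}\bOne_{\mcD}^\top.
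\end{equation}
\end{lemma}

\section{Topology Identification from Probing Data}\label{sec:identification}
Let $\mcG_o$ be the actual radial grid, with matrices $\bTheta_o$ and $\bR_o$, and with leaf set $\mcF$. Inverters at a set $\mcC\subseteq\mcN_+$ of $C$ buses change their injections over $T$ periods. These changes form a known matrix $\bDelta\in\mathbb{R}^{C\times T}$. Without noise, the voltage changes recorded at all buses are
\begin{equation}\label{eq:data}
\tbV=\bR_o\bI_{\mcC}\bDelta
\end{equation}
where $\bI_{\mcC}$ has the columns $\{\be_m\}_{m\in\mcC}$.

\subsection{Problem formulation}\label{subsec:problem}
Let $\mcQ$ be the set of reduced Laplacians of all radial grids on $\mcN$. For a positive definite weighting matrix $\bW$, the grid is estimated by solving
\begin{equation}\label{eq:id}
\min_{\bTheta\in\mcQ}~\frac{1}{2}\left\|\bW^{1/2}\left(\bTheta\tbV-\bI_{\mcC}\bDelta\right)\right\|_F^2.
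\end{equation}
It is \emph{identifiable} if $\bTheta_o$ is the only minimizer. Nothing is assumed about the leaves or the degrees of a candidate grid, and resistances need not be distinct.

In \cite{CK19}, the feasible set is denoted by $\mcM\cap\mcT$ and is described through constraints. These require $\bTheta$ to be positive definite, and to be the reduced Laplacian of a graph on $\mcN$ with exactly $N$ edges, all of positive weight. Such a graph is connected, because the indicator vector of a component missing the root would lie in the nullspace of $\bTheta$. Having $N$ edges, it is a tree. The remaining constraints exclude lines known to be absent from $\mcG_o$. Hence $\bTheta_o\in\mcM\cap\mcT\subseteq\mcQ$, and uniqueness over $\mcQ$ implies uniqueness over $\mcM\cap\mcT$.

\subsection{Identifiability analysis}\label{subsec:ia}
The main result of \cite{CK19} can now be stated and proved.

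\begin{theorem}[{\cite[Th.~1]{CK19}}]\label{th:main}
Suppose the data obey \eqref{eq:data} with $\rank(\bDelta)=C$. If $\mcF\subseteq\mcC$, then $\bTheta_o$ is the unique minimizer of \eqref{eq:id}. That is, the data determine both the lines of $\mcG_o$ and their resistances.
\end{theorem}

\begin{IEEEproof}
Let $\bTheta=\bR^{-1}$ be a minimizer and $\mcG$ its grid. Since $\bTheta_o$ has zero cost, so does $\bTheta$, and thus $\bR\bI_{\mcC}\bDelta=\bR_o\bI_{\mcC}\bDelta$. As $\bDelta$ has full row rank, $\bR\be_m=\bR_o\be_m$ for each $m\in\mcC$. By \eqref{eq:expansion}, this reads
\begin{equation}\label{eq:column}
\sum_{\substack{(\mcD,r)\in\mcK(\mcG)\\ m\in\mcD}} r\,\bOne_{\mcD}
=\sum_{\substack{(\mcD,r)\in\mcK(\mcG_o)\\ m\in\mcD}} r\,\bOne_{\mcD}.
\end{equation}
On either side, the sets are distinct and nested by \emph{p1)} and \emph{p3)}. By Lemma~\ref{le:chain}, the two sums run over the same cuts.

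By \emph{p2)}, every cut of $\mcG_o$ appears on the right of \eqref{eq:column} for some $m\in\mcF\subseteq\mcC$. Therefore $\mcK(\mcG_o)\subseteq\mcK(\mcG)$. Both sets have $N$ elements by \emph{p1)}, so they are equal. Then \eqref{eq:expansion} gives $\bR=\bR_o$, that is, $\bTheta=\bTheta_o$.
\end{IEEEproof}

The next example traces the argument on a small feeder.

\begin{example}\label{ex:small}
Let $\mcG_o$ have the lines $(0,1)$, $(1,2)$, $(1,3)$, and $(3,4)$, with resistances $1$, $2$, $3$, and $4$. Probing its two leaves yields
\begin{align*}
\bR_o\be_2&=[1~3~1~1]^\top=\bOne_{\{1,2,3,4\}}+2\cdot\bOne_{\{2\}}\\
\bR_o\be_4&=[1~1~4~8]^\top=\bOne_{\{1,2,3,4\}}+3\cdot\bOne_{\{3,4\}}+4\cdot\bOne_{\{4\}}.
\end{align*}
Four different cuts appear. A radial grid on five buses has only four, so \eqref{eq:expansion} also fixes the two columns that were not measured.
\end{example}

It is instructive to see which steps of the earlier proofs have disappeared. Like the present one, they start from a formula for $\bR$ and decode each measured column. Most of their effort goes into assembling the decoded columns into a tree. In \cite{CK19}, this takes the characterization of ancestors in Lemma~3 and Corollary~1, the proof by contradiction of Lemma~4, and a final computation of resistances. In \cite{CK18}, it takes Propositions~1 and~2, which respectively locate the root of a subtree and separate its branches, together with the recursion of Algorithm~1. The second paragraph of the proof above replaces all of this. It uses no depths and no intersections of level sets, and it never finds the endpoints of a line.

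Counting also settles a point that otherwise needs separate care. The hypothesis $\mcF\subseteq\mcC$ concerns the actual grid, so a candidate could in principle have leaves that are not probed, whereas \cite[Lemma~4]{CK19} compares trees with a common leaf set. Above, property \emph{p2)} is applied only to $\mcG_o$, and the leaves of $\mcG$ play no role.

\subsection{Arbitrary probing buses}\label{subsec:partial}
The first paragraph of the proof does not use $\mcF\subseteq\mcC$. It thus describes what can be learned under any placement of inverters. A cut $(\mcD,r)$ will be called \emph{probed} if $\mcD\cap\mcC\neq\emptyset$.

\begin{corollary}\label{co:partial}
Suppose the data obey \eqref{eq:data} with $\rank(\bDelta)=C$. The reduced Laplacian of a radial grid $\mcG$ minimizes \eqref{eq:id} if and only if $\mcG$ and $\mcG_o$ have the same probed cuts. In particular, $\mcG_o$ is identifiable only if $\mcF\subseteq\mcC$.
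\end{corollary}

\begin{IEEEproof}
Zero cost is equivalent to \eqref{eq:column} holding for all $m\in\mcC$. By Lemma~\ref{le:chain}, this is equivalent to the two grids having the same probed cuts. If a leaf $n$ lies outside $\mcC$, its cut $(\{n\},r_n)$ is not probed, and changing $r_n$ produces another minimizer.
\end{IEEEproof}

The necessity claim concerns the case of unknown resistances. When the operator only has to select the energized lines from a known list, fewer probing buses can suffice~\cite[Sec.~IV]{CK19}.

\section{Conclusions}\label{sec:conclusions}
The identifiability theorem of Cavraro and Kekatos has been reduced to a count. Each line contributes one rank-one term to the inverse Laplacian, each term can be read from the response to a leaf that the line feeds, and all radial grids on the same buses have equally many terms. Connectivity and resistances are obtained together, and the same argument identifies the grids that remain indistinguishable when some leaves are not probed. As in the original theorem, the data are noiseless, the model is linearized and single-phase, and all buses are metered. Whether cuts also simplify the analysis of noisy data and of multiphase feeders is left for future work.

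\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:chain}]
Put $\mcS_{K+1}:=\emptyset$. The entries of $\bx$ vanish outside $\mcS_1$, are at least $c_1$ on $\mcS_1$, and equal $c_1$ on the non-empty set $\mcS_1\setminus\mcS_2$. Hence $\mcS_1$ is the support of $\bx$, and $c_1$ is its smallest positive entry. Subtract $c_1\bOne_{\mcS_1}$ and repeat until the zero vector is reached.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:inverse}]
Fix $n\in\mcN_+$. Node $n$ lies in $\mcD_n$ and its parent does not. Any other node of $\mcN_+$ lies in $\mcD_n$ exactly when its parent does. Hence $\bA\bOne_{\mcD_n}=\be_n$, so $\bA$ is invertible and $\bOne_{\mcD_n}$ is the $n$-th column of $\bA^{-1}$. Inverting \eqref{eq:laplacian} gives $\bR=\bA^{-1}\diag(\br)\bA^{-\top}$, which is \eqref{eq:expansion}.
\end{IEEEproof}

\end{document}
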